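\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\sz}{\sigma_{\mathrm z}}

\begin{document}
\title{Adaptive Symmetric Group Testing and\\ the Value of the Third Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric group test reports whether its pool contains none, all, or only some of the $m$ defectives among $N$ subjects. We study noise-free tests, with $m$ known and fixed and $N\to\infty$, and write the number of tests as $(m-\sigma)\log_2N$. Classical tests give $\sigma=0$. For the nonadaptive symmetric designs of Emad, Shen and Milenkovic, $\sigma$ is superexponentially small in $m$. We show that a second stage raises it to a constant, and we find that constant: for two-stage schemes with vanishing error probability, the optimal $\sigma$ tends to $1-\ln2$ as $m\to\infty$. We then construct a fully adaptive scheme that reaches the same limit in the worst case and without errors. Finally, no adaptive scheme has $\sigma>1/2+o(1)$ as $m\to\infty$.
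\end{abstract}

\section{Introduction}

Group testing locates a few defective subjects in a large population by examining pools of subjects~\cite{D43}. A classical test says whether the pool contains a defective. For a fixed number $m$ of defectives among $N$ subjects, the counting bound of about $m\log N$ tests is attained by binary search. It is also attained, with vanishing error probability, by tests that are all chosen in advance~\cite{AJS19}. Adaptivity therefore does not change the leading term.

Emad, Shen and Milenkovic~\cite{ESM11} studied \emph{symmetric group testing} (SGT), in which a third outcome signals that the pool contains every defective. They evaluated the information-theoretic bounds of~\cite{AS12} for nonadaptive designs and observed that the advantage over classical tests fades as $m$ grows. The reason is that a pool which misses all defectives half of the time almost never contains all of them. We ask how much more the third outcome is worth when later pools may depend on earlier results.

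SGT corresponds to the binary $m$-user channel without intensity information~\cite{CW81}, and adaptivity corresponds to feedback. For $m=2$ this is the binary adder channel. There feedback is known to help~\cite{GW75}, and the capacity is known both for vanishing error~\cite{CL81,W82} and for zero error~\cite{D85,FHJ21}. For general $m$, revealing one defective makes every test binary, so about $(m-1)\log N$ tests are always needed. For large $m$, we know of no earlier result that lies between this bound and the nonadaptive one.

We prove that the optimal two-stage scheme with vanishing error saves $(1-\ln2+o(1))\log N$ tests, where $o(1)$ refers to $m\to\infty$. We obtain the same saving in the worst case with full adaptivity, and show that no scheme saves more than $(1/2+o(1))\log N$. The exact constant for unrestricted adaptivity is not determined here.

Several ingredients are borrowed. The two-stage construction adapts the list resolution idea of Cover and Leung~\cite{CL81}. The converses start from the dependence balance inequality~\cite{HW89,KG06}. The worst-case scheme uses near-constant column weights~\cite{JAS19} and a simple case of hypergraph search~\cite{T96}. The main new steps are a converse that exposes only part of the second-stage outcomes, and a method for making the list disjoint against every sequence of outcomes.

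Section~\ref{sec:model} defines the model and states the result. Section~\ref{sec:bounds} proves the lower bounds on the number of tests, and Section~\ref{sec:constr} gives the constructions.

\section{Adaptive Symmetric Group Testing}\label{sec:model}

Let $\mathcal D$ be the defective set, with $|\mathcal D|=m\ge2$. We write $\log$ for the base-two logarithm, $h$ for the binary entropy function, and $L=\log N$.

\begin{defin}
The outcome of a pool is $0$ if it contains no member of $\mathcal D$, $1$ if it contains all of $\mathcal D$, and $2$ otherwise.
\end{defin}

This is the ternary sum of the defectives' membership bits, the model used for the bounds in~\cite{ESM11}. It differs from the variant in which outcome $1$ means that every pooled subject is defective.

A scheme works in stages. The pools of a stage may depend on the outcomes of earlier stages. The number of tests always means the maximum over all outcomes.

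\begin{defin}
A sequence of schemes has \emph{saving} $\sigma$ if it uses at most $(m-\sigma)L+o(L)$ tests as $N\to\infty$. Let $\sigma_1(m)$, $\sigma_2(m)$ and $\sigma_\infty(m)$ be the suprema of the savings with one stage, two stages and any number of stages, when $\mathcal D$ is uniformly random and the error probability tends to zero. Let $\sz(m)$ be the supremum over schemes with any number of stages that identify every $\mathcal D$ correctly.
\end{defin}

The analysis in~\cite{ESM11} concerns $\sigma_1(m)$, which is at most $m^{-(1-o(1))m}$ by Proposition~\ref{prop:one} below. With classical tests, all four quantities are zero.

\begin{theorem}\label{thm:main}
As $m\to\infty$,
\[
\sigma_2(m)=1-\ln2+O(1/\log m)
\]
and
\[
1-\ln2-o(1)\le\sz(m)\le\sigma_\infty(m)\le\tfrac12+o(1).
\]
Moreover, $\sz(m)>0$ for every $m\ge3$.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:adaptive}--\ref{thm:zero}. Throughout, the limit in $N$ is taken before the limit in $m$.

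\section{Bounds on the Number of Tests}\label{sec:bounds}

Consider schemes with $n$ tests and vanishing error probability. We may assume that they are deterministic and, by adding empty pools, that exactly $n$ tests are always made.

Let $W_1,\dots,W_m$ be independent uniform subjects. Let $X_{it}$ indicate that $W_i$ is in pool $t$, and let $Y_t$ be the ternary sum of $X_{1t},\dots,X_{mt}$. With probability $1-o(1)$ the $W_i$ are distinct, and $Y^n$ then determines them up to order. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(Y^n)\ge mL-o(L).
\end{equation}
If $V$ is a symmetric function of $W_1,\dots,W_m$, independence gives $mI(W_1;V)=\sum_iI(W_i;V)\le H(V)$. Hence
\begin{equation}\label{eq:db}
H(V)\le\frac m{m-1}H(V|W_1),\qquad I(W_1;V)\le L.
\end{equation}
Conditioned on such a $V$, the $W_i$ are exchangeable.

\subsection{Nonadaptive Schemes}

The following estimate is routine and serves as a benchmark.

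\begin{prop}\label{prop:one}
For $m\ge4$, one has $\sigma_1(m)\le m\,h((2/m)^m)$.
\end{prop}
\begin{IEEEproof}
The bits of a fixed test are independent with some mean $p$. Complementing a pool swaps outcomes $0$ and $1$, so assume $p\le1/2$. Then $H(Y_t)\le h((1-p)^m)+h(p^m)$. This is at most $1+h((2/m)^m)$ if $p\le2/m$, and at most $h(e^{-2})+h(1/16)<1$ otherwise. Now apply~\eqref{eq:fano}.
\end{IEEEproof}

\subsection{Fully Adaptive Schemes}

We first collect three estimates for a single test. Put
\[
\mu=\frac{2\log\log m}{\log m},\qquad\mu'=\frac{300}{\log m}.
\]

\begin{lemma}\label{lem:single}
Let $m$ be large, let $X_1,\dots,X_m$ be exchangeable bits, and let $Y$ be their ternary sum.

(a) One has
\[
H(Y|X_1)-\mu I(X_1;Y)\le1-\frac{1/2-O(1/\log m)}m.
\]

(b) If the bits are independent, then
\[
H(Y|X_1)\le1-\frac{\ln2-O(m^{-1/3})}m.
\]

(c) There is a function $V$ of $Y$, depending on the distribution of the bits, such that
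\[
\tfrac m{m-1}H(V|X_1)+H(Y|V)-\mu'I(X_1;V)\le1+\tfrac1{4(m-1)}.
\]
\end{lemma}
\begin{IEEEproof}
By complementing, assume $p=P(X_1=1)\le1/2$. Put $z=P(Y=1|X_1=1)$ and $a=P(Y=0|X_1=0)$. Given $X_1$, the outcome takes at most two values, so
\begin{equation}\label{eq:def}
1-H(Y|X_1)=p(1-h(z))+(1-p)(1-h(a)).
\end{equation}
The event $Y=1$ has probability $pz$ and forces $X_1=1$. Its contribution to the mutual information gives
\begin{equation}\label{eq:leak}
I(X_1;Y)\ge pz\log(1/p).
\end{equation}
The union bound gives $a\ge P(Y=0)\ge1-mp$. We also use $1-h(\frac12+d)\ge2d^2$.

(a) Let $\delta=1-H(Y|X_1)+\mu I(X_1;Y)$. Since $h(z)-uz\le\log(1+2^{-u})$, equations~\eqref{eq:def} and~\eqref{eq:leak} yield
\[
\delta\ge p\big(1-\log(1+p^\mu)\big)+(1-p)(1-h(a)).
\]
Both terms are nonnegative. There are three cases.
\begin{itemize}
\item If $p\ge m^{-1/2}$, then $p^\mu\le2^{-\mu}$, and the first term is at least $\mu/(4\sqrt m)\ge1/m$.
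\item If $(\frac12-m^{-1/3})/m\le p<m^{-1/2}$, then $p^\mu\le1/\log m$, and the first term is at least $(\frac12-O(1/\log m))/m$.
\item For smaller $p$ we have $a\ge\frac12+m^{-1/3}$, and the second term is at least $m^{-2/3}$.
\end{itemize}

(b) Here $z=p^{m-1}\le2^{1-m}$ and $a=(1-p)^{m-1}$. If $mp\ge\ln2-m^{-1/3}$, the first term of~\eqref{eq:def} suffices. Otherwise $a\ge e^{-mp}\ge\frac12+\frac12m^{-1/3}$, and the second term is at least $m^{-2/3}/4\ge1/m$.

(c) If $ph(z)\le1/(4m)$, let $V$ be the indicator of $Y=1$. Then $H(V|X_1)=ph(z)$ and $H(Y|V)\le1$, as required.

If $ph(z)>1/(4m)$, let $V=Y$. When $p(1-h(z))\ge1/m$, equation~\eqref{eq:def} gives $\frac m{m-1}H(Y|X_1)\le1$. Otherwise
\[
p<1/m+ph(z)<5ph(z),
\]
so $h(z)>1/5$ and $z>0.03$. Since $1/(4m)<p\le1/2$, we have $p\log(1/p)\ge(\log m)/(4m)$. By~\eqref{eq:leak},
\[
\mu'I(X_1;Y)\ge2/m\ge1/(m-1).
\]
Together with $H(Y|X_1)\le1$, this proves the claim.
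\end{IEEEproof}

\begin{theorem}[Adaptive Bound]\label{thm:adaptive}
$\sigma_\infty(m)\le\frac12+O(\frac{\log\log m}{\log m})$.
\end{theorem}
\begin{IEEEproof}
The bit $X_{1t}$ is a function of $(Y^{t-1},W_1)$. By~\eqref{eq:fano}, \eqref{eq:db} and the chain rule,
\begin{align*}
(m-1)L-o(L)&\le H(Y^n|W_1)\le\sum_tH(Y_t|X_{1t},Y^{t-1}),\\
L&\ge I(W_1;Y^n)\ge\sum_tI(X_{1t};Y_t|Y^{t-1}).
\end{align*}
Subtract $\mu$ times the second line from the first, and apply Lemma~\ref{lem:single}(a) for each value of $Y^{t-1}$. This gives
\[
(m-1-\mu)L-o(L)\le n\Big(1-\frac{1/2-O(1/\log m)}m\Big),
\]
and hence $n\ge(m-\frac12-O(\mu))L-o(L)$.
\end{IEEEproof}

\subsection{Two-Stage Schemes}

In the preceding proof, every test is credited with the dependence that it creates among the defectives. Dependence created in the last stage cannot be used. To reflect this, we apply~\eqref{eq:db} to only part of the second-stage outcomes.

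\begin{theorem}[Two-Stage Bound]\label{thm:two}
$\sigma_2(m)\le1-\ln2+O(1/\log m)$.
\end{theorem}
\begin{IEEEproof}
Let $A$ be the vector of the $n_1$ first-stage outcomes, and let $t$ index the $n_2=n-n_1$ second-stage tests. Define $V_1,V_2,\dots$ recursively. Given $G_t=(A,V_1,\dots,V_{t-1})$, which is a symmetric function of the $W_i$, the bits of test $t$ are exchangeable. Let $V_t$ be the function of $Y_t$ that Lemma~\ref{lem:single}(c) supplies for this conditional distribution. Put $V=(A,V_1,\dots,V_{n_2})$.

Because there are only two stages, $X_{1t}$ is a function of $(A,W_1)$. Therefore~\eqref{eq:db} gives
\begin{align*}
H(V)&\le\frac m{m-1}\Big(H(A|W_1)+\sum_tH(V_t|X_{1t},G_t)\Big),\\
L&\ge\sum_tI(X_{1t};V_t|G_t).
\end{align*}
Also, by~\eqref{eq:fano},
\[
mL-o(L)\le H(V)+\sum_tH(Y_t|V_t,G_t).
\]
Combining these three inequalities with Lemma~\ref{lem:single}(c),
\[
(m-\mu')L-o(L)\le\tfrac m{m-1}H(A|W_1)+n_2\big(1+\tfrac1{4(m-1)}\big).
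\]
The bits of each first-stage test are independent, so Lemma~\ref{lem:single}(b) gives
\[
\tfrac m{m-1}H(A|W_1)\le n_1\Big(1+\frac{1-\ln2+O(m^{-1/3})}{m-1}\Big).
\]
Since $1/4<1-\ln2$, we obtain
\[
n\ge\big(m-(1-\ln2)-O(1/\log m)\big)L-o(L).
\]
\end{IEEEproof}

\section{Construction of Adaptive Schemes}\label{sec:constr}

Label each subject by a \emph{prefix} of $\ell$ bits and a \emph{suffix} of $s$ bits, and put $M=2^\ell$. Both constructions begin with a phase that uses only classical outcomes and pools whole prefix classes. This phase stops before the defective prefixes are known. It leaves a list of \emph{pairwise disjoint} candidates, which the third outcome resolves at little cost.

\subsection{Resolving a Disjoint List}

\begin{prop}\label{prop:list}
Suppose that the defectives have distinct prefixes, and that the set of these prefixes belongs to a known list of at most $(m+1)^s$ pairwise disjoint $m$-sets. Then one stage of $(m+1)s$ tests identifies $\mathcal D$.
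\end{prop}
\begin{IEEEproof}
Order the elements of each listed set, and give the sets distinct names of $s$ digits in base $m+1$. Arrange the tests in $s$ batches of $m+1$. By disjointness, a subject's prefix lies in at most one listed set. If it lies in none, the subject joins no test.

Suppose the prefix is the $i$th element of a listed set. In batch $k$, the subject joins the test selected by the $k$th digit of that set's name. It also joins the $i$th of the other $m$ tests if the $k$th bit of its suffix is one.

In each batch, all defectives join the selected test, and at most one joins any other test. The outcomes equal to $1$ therefore spell the name of the correct set. The remaining outcomes spell the $m$ suffixes.
\end{IEEEproof}

Let $0<c<1$. Suppose that, for every $\zeta>0$ and all large $\ell$, a first phase of at most $(m-c+\zeta)\ell$ tests produces such a list of size at most $2^{(c+\zeta)\ell}$. Take $s=\lceil(c+\zeta)\ell/\log(m+1)\rceil$, with $\ell+s=L+O(1)$. The total number of tests is at most $m(\ell+s)-(c-\zeta)\ell+s$. As $\zeta\to0$, the saving approaches
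\begin{equation}\label{eq:Sigma}
\Sigma_m(c)=c\,\frac{\log(m+1)-1}{\log(m+1)+c}=c-O(1/\log m).
\end{equation}

\subsection{A Two-Stage Scheme}

\begin{theorem}\label{thm:twoach}
$\sigma_2(m)\ge1-\ln2-O(1/\log m)$.
\end{theorem}
\begin{IEEEproof}
Let $X_1,\dots,X_m$ be independent bits of mean $p=1-2^{-1/m}$, let $Z$ be their OR, and put $H_k=H(Z|X_1,\dots,X_k)$. Then $H_0=1$, $H_m=0$ and
\[
H_1=2^{-1/m}h(2^{1/m-1})=1-\frac{\ln2}m+O(m^{-2}).
\]
The differences
\[
H_k-H_{k+1}=h(p)-H(X_{k+1}|Z,X_1,\dots,X_k)
\]
are nondecreasing in $k$, by symmetry. Thus $H_k\ge\frac{m-k}{m-1}H_1$ for $k\ge1$. Set
\[
c=m-(m-1)/H_1=1-\ln2+O(1/m).
\]

Use $n_1=\lfloor(m-c+\zeta)\ell\rfloor$ tests, placing each prefix in each test independently with probability $p$. With probability $1-o(1)$, the defectives have distinct prefixes. Call an $m$-set of prefixes \emph{consistent} if it produces the observed pattern of nonzero outcomes.

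Condition on the tests joined by the defective prefixes. By the law of large numbers, with probability $1-o(1)$, each set that shares exactly $k<m$ prefixes with the true set has conditional probability $2^{-n_1H_k+o(\ell)}$ of being consistent. There are at most $2^mM^{m-k}$ such sets.

For $k\ge1$, we have $n_1H_k\ge(m-k)\ell+\Omega(\ell)$. So with probability $1-o(1)$, no other consistent set meets the true one. For $k=0$, Markov's inequality shows that there are at most $2^{c\ell}$ consistent sets, again with probability $1-o(1)$.

List the consistent sets that meet no other consistent set. Proposition~\ref{prop:list} provides the second stage, and~\eqref{eq:Sigma} gives the saving.
\end{IEEEproof}

\subsection{A Zero-Error Scheme}

The preceding scheme relies on typical outcomes. For the worst case, we work in short blocks and control the number of overlaps between candidates after every possible outcome. Define
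\begin{gather*}
\gamma(x)=\frac{2x\ln2}{1+x}-\ln(1+x),\\
\gamma_m=\min\{\gamma(\tfrac1m),\gamma(1-\tfrac2m)\},\qquad T_m=\frac m{1+\gamma_m}.
\end{gather*}
We have $\gamma(0)=\gamma(1)=0$ and $\gamma'(x)=(2\ln2-1-x)/(1+x)^2$. Consequently, for $m\ge3$,
\begin{equation}\label{eq:gamma}
\gamma(j/m)\ge\gamma_m>0\qquad(1\le j\le m-2).
\end{equation}
Also $\gamma_m\le(2\ln2-1)/m$, so $m-1<T_m<m$. As $m\to\infty$,
\begin{align*}
m\gamma(1/m)&=2\ln2-1+O(1/m),\\
m\gamma(1-2/m)&=1-\ln2+O(1/m).
\end{align*}
The second value is the smaller one, so $m-T_m=1-\ln2+O(1/m)$.

\begin{theorem}\label{thm:zero}
For every $m\ge3$,
\[
\sz(m)\ge\Sigma_m(m-T_m)>0.
\]
In particular, $\sz(m)\ge1-\ln2-O(1/\log m)$.
\end{theorem}

\begin{IEEEproof}
In this proof, implied constants may depend on $m$ and on the parameters chosen below, but not on $N$ or $M$.

\emph{Step 1: Separating the defectives.}
Name the subjects by strings of $\lceil L\rceil$ bits. Find the distinct initial segments of the defectives' names, extending them by $u=\lceil\sqrt L\rceil$ bits at a time. An extension has at most $m2^u$ candidates. If $m'$ of them contain defectives, repeated binary search finds these with $m'u+O(1)$ tests. Stop as soon as $m'=m$, say at length $d_0$.

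Every extension but the last has $m'\le m-1$, so this takes at most $(m-1)d_0+O(\sqrt L)$ tests. We now have $m$ disjoint \emph{groups} of at most $2^{\lceil L\rceil-d_0}$ subjects, each with exactly one defective. The cost per bit was $m-1$, and the saving we claim is less than one. It therefore suffices to achieve that saving when the groups are given.

Split the labels within each group into a prefix and a suffix. Call a pair (group, prefix) an \emph{item}. The defective items form a tuple in $[M]^m$, and two tuples are disjoint if they share no item. Fix $T>T_m$. By Proposition~\ref{prop:list} and~\eqref{eq:Sigma}, it suffices to produce, with $T\ell+O(1)$ tests, a list of $O(M^{m-T_m})$ pairwise disjoint tuples containing the true one.

\emph{Step 2: One block of tests.}
Choose an integer $r\ge2$ with
\begin{equation}\label{eq:r}
\frac{r(m-1)}{T_m}>\frac{r(m-1)+1}T.
\end{equation}
Since $T_m>m-1$, this implies $T>m-1+1/r$. We track $m$ types of \emph{configuration}. Each type has a number $v$ of items and a weight $w$.
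\begin{itemize}
\item A single tuple has $v=m$ and $w=T_m$.
\item For $1\le j\le m-2$, a \emph{$j$-pair} is an ordered pair of tuples that differ in exactly $j$ groups. It has $v=w=m+j$.
\item A \emph{star} is a sequence of $r$ tuples that have one common item and are otherwise pairwise disjoint. It has $v=w=r(m-1)+1$.
\end{itemize}

For an integer $\Delta$, put $b=\lceil m\Delta/\ln2\rceil$ and $\rho=2^{-(b+1)/T}$. In a \emph{random block} of $b$ tests, every item independently draws $\Delta$ tests uniformly with repetition and joins them. The \emph{pattern} of a tuple is the set of tests joined by at least one of its items.

\begin{lemma}\label{lem:block}
If $\Delta$ is large enough, then for every $y\subseteq[b]$ and every configuration of weight $w$, the probability that all its tuples have pattern $y$ is at most $\frac12\rho^w$.
\end{lemma}

To prove the lemma, let each item instead make a Poisson number of draws with mean $\nu b$, where the rate $\nu$ may depend on the item. The tests then behave independently. Conditioning every item to make exactly $\Delta$ draws restores the random block. So, for any event $B$ involving a given set of items,
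\begin{equation}\label{eq:poi}
P(B)\le P_{\rm Poi}(B)\prod_{\text{items}}\frac{e^{\nu b}\Delta!}{(\nu b)^\Delta}.
\end{equation}
We use $\Delta!\le e\sqrt\Delta\,(\Delta/e)^\Delta$.

Consider a $j$-pair, where $j=0$ stands for a single tuple. Give the $m-j$ shared items rate $\nu_0=\ln2/(m+j)$ and the other $2j$ items rate $2\nu_0$. Each tuple has total rate $\ln2$, so it misses a given test with probability $1/2$. Let $\Lambda$ be the total rate of all $m+j$ items. Both tuples miss the test with probability $e^{-\Lambda}$, and both join it with probability $1-\frac12-\frac12+e^{-\Lambda}=e^{-\Lambda}$.

Thus $P_{\rm Poi}(B)=e^{-\Lambda b}$ for \emph{every} $y$, which cancels the factors $e^{\nu b}$ in~\eqref{eq:poi}. Since $\nu_0b\ge\Delta/(1+j/m)$,
\begin{align*}
P(B)&\le\Big(\frac{\Delta!}{(\nu_0b)^\Delta}\Big)^{m+j}2^{-2j\Delta}\\
&\le(e\sqrt\Delta)^{m+j}e^{-\Delta(m+j)(1+\gamma(j/m))}.
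\end{align*}
As $\Delta\to\infty$, this is $2^{-b+o(b)}$ for $j=0$. By~\eqref{eq:gamma}, it is at most $2^{-(m+j)b/T_m+o(b)}$ for $1\le j\le m-2$.

For a star, condition on the draws of the common item. They cover at most $\Delta$ tests, and the $r$ patterns become independent. In one tuple, give the other $m-1$ items rate $\ln2/(m-1)$. Its pattern agrees with $y$ on the uncovered tests with Poisson probability at most $2^{\Delta-b}$. By~\eqref{eq:poi}, the true probability is at most
\[
2^\Delta(e\sqrt\Delta)^{m-1}\Big(\frac{m-1}{em}\Big)^{(m-1)\Delta},
\]
which equals $(e\sqrt\Delta)^{m-1}e^{-\Delta(m-1)(1+\gamma(1-2/m))}$. The probability for the whole star is therefore at most $2^{-r(m-1)b/T_m+o(b)}$.

In all three cases the exponent is strictly better than that of $\rho^w$, by $T>T_m$ and~\eqref{eq:r}. This proves the lemma. Fix such a $\Delta$.

\emph{Step 3: The rounds.}
Let $\Omega$ be the current set of candidate tuples, initially $[M]^m$. We perform $S=\lceil T\ell/(b+1)\rceil$ rounds of $b+1$ tests each, and maintain the following invariant. After $i$ rounds, the number of configurations of each type formed from tuples of $\Omega$ is at most
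\begin{equation}\label{eq:inv}
B_i=2^mM^v\rho^{wi}.
\end{equation}
This holds for $i=0$.

Let $\delta>0$ be a small constant. At the start of round $i+1$, call an item \emph{heavy} if, for some type, it lies in more than $\delta B_i$ configurations. Each type has at most $v/\delta$ heavy items. Test the pool of all heavy items. If the outcome is nonzero, find a defective item among them with $O(1)$ further tests and go to Step~4. Otherwise, delete all tuples that contain a heavy item.

Now consider a random block. Fix a type and a pattern $y$, and let $\xi$ count the configurations whose tuples all have pattern $y$. Lemma~\ref{lem:block} gives $E\xi\le\frac12\rho^wB_i$. Configurations with no common item behave independently, and each shares an item with at most $v\delta B_i$ configurations. Hence $\operatorname{Var}\xi\le v\delta B_i^2$, and Chebyshev's inequality gives
\[
P(\xi>\rho^wB_i)\le4v\delta\rho^{-2w}.
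\]
Choose $\delta$, independently of $M$ and $i$, so that these bounds sum to less than one over the $m$ types and the $2^b$ patterns. Then some block satisfies $\xi\le\rho^wB_i=B_{i+1}$ for all types and all patterns at once. Perform that block, and keep the tuples whose pattern is the set of tests with nonzero outcome. The invariant is preserved whatever the outcomes are.

\emph{Step 4: Finishing when a defective item is found.}
Suppose that a defective item is found after $i\le S$ complete rounds, and that it lies in $d$ tuples of $\Omega$. Put $R=M\rho^i$, and note that $R\ge\rho$. By~\eqref{eq:inv}, the number $Q$ of ordered pairs of distinct tuples that share this item and at least one more is $O(R^{2m-2})$.

If $d^2<r^2(d+Q)$, then $d=O(R^{m-1})$. Otherwise, $r$ independent uniform choices from the $d$ tuples form a star with probability at least $1-\binom r2(d+Q)/d^2\ge1/2$. In that case~\eqref{eq:inv} gives $d^r/2\le2^mR^{r(m-1)+1}$. Either way,
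\[
d=O(R^{m-1+1/r})=O(R^T),
\]
so $\log d\le T\ell-i(b+1)+O(1)$.

The true tuple can be found among these $d$ with at most $\log d+m$ tests. Go through the groups in order. In the current group, assign the items a prefix-free binary code, giving length $\lceil\log(1/f)\rceil$ to an item that lies in a fraction $f>0$ of the remaining tuples. Each test reads one bit of the defective item's codeword. The terms $\log(1/f)$ telescope to $\log d$.

Altogether we have used at most $T\ell+O(1)$ tests, and the list consists of a single tuple.

\emph{Step 5: Finishing after all rounds.}
Suppose that all $S$ rounds are completed. Since $M\rho^S\le1$, the invariant leaves $O(M^{m-T_m})$ tuples, but only $O(1)$ $j$-pairs and stars. Test each item of these $j$-pairs and stars individually. If one is defective, use Step~4. Otherwise delete all tuples containing these items.

Now two distinct tuples share at most one item, and there is no star. So every item lies in fewer than $r$ tuples. Join two distinct items if they belong to tuples of $\Omega$ that intersect. This graph has maximum degree at most $r^2m^2$, so it has a proper coloring with $O(1)$ colors. Test each color class within each group to learn the colors of the $m$ defective items, and keep only the tuples with those colors.

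Two distinct intersecting tuples differ in some group. Their items in that group are adjacent, so at most one of the two tuples is kept. The remaining $O(M^{m-T_m})$ tuples are therefore pairwise disjoint, and we have used at most $T\ell+O(1)$ tests. Letting $T$ decrease to $T_m$ completes the proof.
\end{IEEEproof}

\begin{remark}
The constant $1-\ln2$ has a simple meaning. A balanced random test gives one bit about the defectives jointly, but for large $m$ only about $\ln2$ bits in total about them separately. The difference accumulates as dependence, which the third outcome converts into saved tests. The proof of Theorem~\ref{thm:adaptive} also allows for pools that never contain two defectives, and these lower $\ln2$ to $1/2$. How closely an adaptive scheme can approach such pools remains open.
\end{remark}

\end{document}
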